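\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\bar{\mathcal S}_v}
\newcommand{\one}{\mathbf 1_\star}
\DeclareMathOperator{\inte}{int}

\begin{document}
\begin{frontmatter}

\title{Incrementally stable constrained control of linear systems using a transparent reference governor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether constraints can be enforced on a stabilized linear system without destroying its incremental stability. Standard reference governors and safety filters are minimally invasive: they pass every command that is admissible at the current state. We prove that this rule can be an obstruction. For unstable single-input plants with symmetric input bounds and fast sampling, every such scheme that admits the full input range near the origin depends sensitively on the initial state, whatever its memory. The obstruction disappears if only admissible trajectories have to be passed. For every stabilizable linear system with measured state and bounded disturbances, and every compact convex admissible set that is robustly controlled invariant with a margin $\delta>0$, we construct a governor that enforces the constraints, leaves admissible trajectories unchanged, and is incrementally exponentially stable. Its gain and time constant are of order $1/\delta$, which is optimal in the worst case. The general construction has size exponential in the state dimension, but for $\lambda$-contractive output admissible sets one projection and a simple recursion suffice. Combined with online gradient descent on smooth, strongly convex costs, the governor retains the known dynamic regret bounds and has a unique periodic response to periodic costs. An example shows that the standard scheme can respond chaotically.
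\end{abstract}

\begin{keyword}
Control of constrained systems, reference governor, safety filter, incremental stability, online convex optimization
\end{keyword}

\end{frontmatter}

\section{Introduction}

Controllers based on online optimization or learning often leave constraint satisfaction to a separate module, such as a reference governor (RG) \citep{Garone17} or a safety filter \citep{Ames17,Wabersich18}. In particular, \cite{Nonhoff23} combine online convex optimization (OCO) with an RG built on a $\lambda$-contractive set, compare also \cite{Kalabic14}. They prove that the dynamic regret is linear in the path length of the optimal steady states, and \cite{Nonhoff26} extend this result to disturbances. The appeal of the architecture is that the optimizer can be designed for a stable linear loop. It is therefore important to know how much of the linear behavior survives the governor.

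The property we study is incremental exponential stability: two trajectories differ by at most an exponentially weighted sum of the past differences of their inputs. It ensures that initial conditions and isolated errors are forgotten, and it underlies many regret analyses in online control \citep{Agarwal19,Lin23}. A path length bound does not provide it, since such a bound grows linearly in time when the costs vary persistently. The governor of \cite{Nonhoff23} appears to have the property, because it updates the reference by $v_t=v_{t-1}+\alpha_t(r_t-v_{t-1})$ with $\alpha_t$ bounded away from zero, like a low-pass filter. However, $\alpha_t$ depends on the state, and we will see that costs of period two can make the closed loop chaotic.

A related line of research is anti-windup design. There, incremental properties have been obtained for neutrally stable plants with input saturation \citep{Chitour95,Berg06}, and they can be tested for given piecewise linear loops \citep{Romanchuk99}. The schemes of \cite{Teel97} and, for exponentially unstable plants, of \cite{Teel99} bound the deviation from the unconstrained response. They do not compare two responses that are both affected by the constraints. Recent analyses of barrier function filters for linear systems concern equilibria, stability and boundedness under a fixed nominal feedback \citep{Mestres26,Mousavi26}.

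In this work, we show that the answer depends on when the governor must stay inactive. Suppose first that it must pass every command that is admissible at the current state. Then an unstable zero of a constrained signal excludes incremental stability, provided that this signal can keep switching between its bounds (Theorem~\ref{thm:neg}). For input bounds, these zeros are the open-loop poles. Suppose instead that the governor must stay inactive only as long as the ungoverned trajectory has been admissible. Then incremental stability is achievable on every compact convex set that is robustly controlled invariant with a margin (Theorem~\ref{thm:main}), with the optimal dependence on this margin (Proposition~\ref{prop:lower}). We are not aware of an earlier result of this kind that covers unstable plants and general convex state and input constraints.

Our construction uses several known ideas. Simulating the ungoverned loop follows \cite{Teel97}. Interpolation between admissible inputs is classical \citep{Gutman86,Blanchini15}, and so is mean-preserving rounding to a grid \citep{Kushner01}. The splitting in Section~\ref{sec:design} adapts the convex combination with which \cite{Nonhoff23} bound $\alpha_t$ from below. The new step is to propagate the interpolation weights by a Markov kernel that has the projected ungoverned trajectory as an atom. The margin then yields a Doeblin condition, so the weights contract.

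Section~\ref{sec:setting} states the problem, and Section~\ref{sec:algorithm} constructs the governors. Section~\ref{sec:results} contains their guarantees and the impossibility result. Two examples follow in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} closes with open questions.

\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\norm{\cdot}_1$ for the 1-norm, and $\cB$ for the closed Euclidean unit ball. The interior of a set $\mathcal S$ is $\inte\mathcal S$. If $\mathcal S$ is compact and convex, $\Pi_{\mathcal S}$ is the Euclidean projection onto it, which is nonexpansive. A probability vector has nonnegative entries that sum to one.

\section{Setting} \label{sec:setting}

The plant is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t, \label{eq:plant}
\end{equation}
with measured state $x_t\in\R^n$, input $u_t\in\R^m$, and disturbance $w_t\in\cW$, where $\cW$ is compact and $0\in\cW$. Hence, $w_{t-1}$ is known at time $t$. We require $C_0x_t+D_0u_t\in\cY$ for all $t\geq0$, where $\cY$ is closed and convex.

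\begin{assum} \label{as:K}
A gain $K$ is given for which $A_K:=A+BK$ is Schur stable.
\end{assum}

Let $u_t=Kx_t+v_t$, $z_t:=(x_t,v_t)$, $F:=[A_K\ \ B]$, $C:=C_0+D_0K$, and $D:=D_0$. Then
\begin{equation}
x_{t+1}=Fz_t+w_t, \label{eq:sys}
\end{equation}
and the constraints read $Cx_t+Dv_t\in\cY$. They are enforced by keeping $z_t$ in a set $\cO$ of \emph{admissible} pairs, all of which satisfy them. Let $\cX:=\{x:(x,v)\in\cO\text{ for some }v\}$, and let $\Delta$ be the diameter of $\cO$.

\begin{assum} \label{as:O}
The set $\cO$ is nonempty, compact and convex. There is $\delta>0$ such that $Fz+w+d\in\cX$ for all $z\in\cO$, $w\in\cW$, and $d\in\delta\cB$.
\end{assum}

For $\delta=0$, this is robust controlled invariance. The margin costs little. If a compact convex set $\cO_1$ is invariant without margin and $\cO_0$ has margin $\delta_0$, then $(1-\theta)\cO_1+\theta\cO_0$ has margin $\theta\delta_0$ for every $\theta\in(0,1]$. We obtain a simpler governor if the margin is attained by holding $v$ constant.

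\begin{assum} \label{as:hold}
Assumption~\ref{as:O} holds, and moreover $(Fz+w+d,v)\in\cO$ for all $z=(x,v)\in\cO$, $w\in\cW$, and $d\in\delta\cB$.
\end{assum}

Assumption~\ref{as:hold} covers the set of \cite{Nonhoff23}, where $\cW=\{0\}$ and $\cY$ is compact. Let $S_K:=(I-A_K)^{-1}B$, let $\lambda<1$ exceed the spectral radius of $A_K$, and let $\cS$ be compact and convex with $(CS_K+D)\cS\subseteq\inte\cY$. Their set is
\begin{align}
\cO&=\{(x,v):v\in\cS,\ x-S_Kv\in\mathcal E(v)\}, \label{eq:MAS}\\
\mathcal E(v)&:=\{e:C(A_K/\lambda)^je+(CS_K+D)v\in\cY\ \forall j\geq0\}. \nonumber
\end{align}
It is convex, and it is compact if $(A_K,C)$ is observable. The sets $\mathcal E(v)$, $v\in\cS$, contain a common ball $\varrho\cB$ and satisfy $A_K\mathcal E(v)\subseteq\lambda\mathcal E(v)$. By convexity, $\delta=(1-\lambda)\varrho$ is a valid margin.

A \emph{scenario} consists of an initial state $x_0$, commands $r_t\in\R^m$, and disturbances $w_t\in\cW$. As in \cite{Nonhoff23}, we require $(x_0,r_0)\in\cO$. All later commands are arbitrary. The \emph{ungoverned} trajectory $\bar z_t=(\bar x_t,r_t)$ is given by
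\begin{equation}
\bar x_0=x_0,\qquad \bar x_{t+1}=F\bar z_t+w_t. \label{eq:ungov}
\end{equation}
A \emph{governor} is any deterministic rule that computes $v_t$ from $x_0$, $r_0,\dots,r_t$, and $w_0,\dots,w_{t-1}$. When comparing two scenarios, we mark the second by a prime and set
\begin{align*}
d_0&:=\norm{x_0-x_0'}+\norm{r_0-r_0'},\\
d_k&:=\norm{r_k-r_k'}+\norm{w_{k-1}-w_{k-1}'},\quad k\geq1.
\end{align*}

\begin{defn} \label{def:prop}
A governor is called
\begin{enumerate}
\item[(a)] \emph{safe} if $z_t\in\cO$,
\item[(b)] \emph{minimally invasive} if $(x_t,r_t)\in\cO$ implies $v_t=r_t$,
\item[(c)] \emph{transparent} if $\bar z_0,\dots,\bar z_t\in\cO$ implies $z_t=\bar z_t$,
\end{enumerate}
in each case for all scenarios and all $t$. It is \emph{incrementally stable} if there are $c>0$ and $\mu\in(0,1)$ such that, for any two scenarios and all $t$,
\begin{equation}
\norm{z_t-z_t'}\leq c\sum_{k=0}^t\mu^{t-k}d_k. \label{eq:inc}
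\end{equation}
\end{defn}

The scalar RG is minimally invasive, and so is every filter that minimizes $\norm{v-r_t}$ subject to $(x_t,v)\in\cO$. Property (b) implies (c), and the two coincide for static laws $v_t=\phi(x_t,r_t)$. The choice $v_t=r_t$ is transparent and incrementally stable, but it is not safe. Our goal is a governor that has all three properties.

\section{Incrementally stable control using a reference governor} \label{sec:algorithm}

\subsection{Design of the reference governor} \label{sec:design}

The governor aims at the \emph{target}
\begin{equation}
\hat z_t=(\hat x_t,\hat v_t):=\Pi_{\cO}(\bar z_t). \label{eq:target}
\end{equation}
The target is admissible and inherits incremental stability from $\bar z_t$, but in general it violates the dynamics. We therefore represent $z_t$ as a convex combination of the target and other admissible pairs, and use the margin to move weight to the target. For $\xi,\hat x\in\cX$, define
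\begin{equation}
a(\xi,\hat x):=\frac{\delta}{\delta+2\norm{\xi-\hat x}},\qquad
\xi^+:=\xi+\frac\delta2\,\frac{\xi-\hat x}{\norm{\xi-\hat x}}, \label{eq:a}
\end{equation}
where $\xi^+:=\xi$ if $\xi=\hat x$. With $a=a(\xi,\hat x)$, we have
\begin{equation}
\xi=a\hat x+(1-a)\xi^+,\qquad 1\geq a\geq\epsilon:=\frac{\delta}{\delta+2\Delta}. \label{eq:split}
\end{equation}

Next, we distribute $\xi^+$ over a grid. Let $h:=\delta/(2\sqrt n)$ and $\cG:=h\mathbb Z^n\cap\cX$. For $g\in h\mathbb Z^n$, let
\[
\omega_g(\xi):=\prod_{j=1}^n\max\{0,\,1-|\xi_j-g_j|/h\}.
\]
We add an index $\star$ that stands for the target, and denote the corresponding unit vector by $\one$. The kernel of the governor is
\begin{equation}
P(\xi,\hat x):=a\,\one+(1-a)\,\omega(\xi^+). \label{eq:P}
\end{equation}

\begin{lem} \label{lem:kernel}
Let Assumption~\ref{as:O} hold. Let $\hat x,\hat x'\in\cX$, and suppose that $\xi+\delta\cB$ and $\xi'+\delta\cB$ lie in $\cX$. Write $P=P(\xi,\hat x)$ and $P'=P(\xi',\hat x')$. Then
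\begin{enumerate}
\item[(i)] $P$ is a probability vector on $\cG\cup\{\star\}$ with $P_\star\geq\epsilon$,
\item[(ii)] $P_\star\hat x+\sum_{g\in\cG}P_g\,g=\xi$,
\item[(iii)] $\norm{P-P'}_1\leq\frac{4(n+1)}{\delta}\big(\norm{\xi-\xi'}+\norm{\hat x-\hat x'}\big)$.
\end{enumerate}
\end{lem}
\begin{pf}
The vector $\omega(\xi^+)$ is the product of $n$ probability vectors, each of which interpolates one coordinate linearly between two adjacent grid values. Hence, it has mean $\xi^+$ and is supported within distance $h\sqrt n=\delta/2$ of $\xi^+$. Its support therefore lies in $\xi+\delta\cB\subseteq\cX$. Together with \eqref{eq:split}, this proves (i) and (ii).

(iii) Each of the $n$ factors is $(2/h)$-Lipschitz in the 1-norm as a function of its coordinate. Exchanging the factors one at a time gives, for all $y,y'\in\R^n$,
\begin{equation}
\norm{\omega(y)-\omega(y')}_1\leq\frac2h\norm{y-y'}_1\leq\frac{4n}{\delta}\norm{y-y'}. \label{eq:omega}
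\end{equation}
Let $e:=\xi-\hat x$ and $e':=\xi'-\hat x'$. By symmetry, assume $\norm e\leq\norm{e'}$. From \eqref{eq:a} and \eqref{eq:P},
\begin{align}
|a-a'|&\leq\tfrac2\delta\norm{e-e'}, \label{eq:alip}\\
\norm{P-P'}_1&\leq2|a-a'|+(1-a)\norm{\omega(\xi^+)-\omega(\xi'^+)}_1. \nonumber
\end{align}
If $e=0$, the last term vanishes. Otherwise, projecting $e'$ onto $\norm e\cB$ shows that the unit vectors $e/\norm e$ and $e'/\norm{e'}$ differ by at most $\norm{e-e'}/\norm e$. Since $(1-a)\delta/(2\norm e)=a$, we get
\begin{align*}
(1-a)\norm{\xi^+-\xi'^+}&\leq(1-a)\norm{\xi-\xi'}+a\norm{e-e'}\\
&\leq\norm{\xi-\xi'}+\norm{\hat x-\hat x'}.
\end{align*}
The claim now follows from \eqref{eq:omega} and \eqref{eq:alip}. \hfill $\square$
\end{pf}

\subsection{Transparent RG schemes}

For every $g\in\cG$, fix offline any $v^g$ with $(g,v^g)\in\cO$. No continuity in $g$ is needed. Define the pairs $z_t^i=(x_t^i,v_t^i)$, $i\in\cG\cup\{\star\}$, by $z_t^g:=(g,v^g)$ and $z_t^\star:=\hat z_t$. Algorithm~1 stores a probability vector $\pi_t$ of weights for these pairs.

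\medskip
\noindent\fbox{\parbox{.94\linewidth}{
\underline{Algorithm 1: General scheme (Assumption~\ref{as:O})}

\smallskip
Start with $\pi_0=\one$ and $v_0=r_0$. For $t\geq1$:

\textbf{Target:} Compute $\hat z_t$ from \eqref{eq:ungov} and \eqref{eq:target}.

\textbf{RG:}
\begin{align}
\pi_t&=\textstyle\sum_i\pi_{t-1}(i)\,P(Fz_{t-1}^i+w_{t-1},\hat x_t), \label{eq:pi}\\
v_t&=\textstyle\sum_i\pi_t(i)\,v_t^i. \label{eq:v1}
\end{align}
\textbf{Control input:} $u_t=Kx_t+v_t$.
}}
\medskip

The number of weights grows exponentially with $n$. Under Assumption~\ref{as:hold}, the grid is unnecessary, and it suffices to store the weight $\alpha_t$ of the target.

\medskip
\noindent\fbox{\parbox{.94\linewidth}{
\underline{Algorithm 2: Reduced scheme (Assumption~\ref{as:hold})}

\smallskip
Start with $\alpha_0=1$ and $v_0=r_0$. For $t\geq1$:

\textbf{Target:} Compute $\hat z_t$ from \eqref{eq:ungov} and \eqref{eq:target}.

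\textbf{RG:} With $a_t=a(F\hat z_{t-1}+w_{t-1},\hat x_t)$,
\begin{align}
\alpha_t&=\epsilon+(a_t-\epsilon)\alpha_{t-1}, \label{eq:alpha}\\
v_t&=(1-\epsilon)v_{t-1}+\epsilon\hat v_{t-1}+\alpha_t(\hat v_t-\hat v_{t-1}). \label{eq:v2}
\end{align}
\textbf{Control input:} $u_t=Kx_t+v_t$.
}}
\medskip

The update \eqref{eq:v2} is a low-pass filter with a feedforward term scaled by $\alpha_t$. Unlike in the scalar RG, $\alpha_t$ depends on the ungoverned trajectory only.

The proofs below remain valid, with other constants, if $\Pi_\cO$ is replaced by any Lipschitz map into $\cO$ that fixes every point of $\cO$. If $0\in\inte\cO$, one can scale $\bar z_t$ by the largest factor in $[0,1]$ that makes it admissible. Algorithm~2 then needs a single scalar line search per step.

\section{Theoretical analysis} \label{sec:results}

We begin with constraint satisfaction and transparency.

\begin{lem} \label{lem:safe}
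Algorithm~1 is safe and transparent under Assumption~\ref{as:O}. The same holds for Algorithm~2 under Assumption~\ref{as:hold}.
\end{lem}
\begin{pf}
\textit{Algorithm 1.} By Assumption~\ref{as:O}, Lemma~\ref{lem:kernel} applies to every kernel in \eqref{eq:pi}, so $\pi_t$ is a probability vector. We claim that
\begin{equation}
z_t=\textstyle\sum_i\pi_t(i)z_t^i. \label{eq:mean}
\end{equation}
This holds at $t=0$, since $\hat z_0=(x_0,r_0)$. If it holds at $t-1$, then Lemma~\ref{lem:kernel}(ii) gives
\[
\textstyle\sum_i\pi_t(i)x_t^i=\sum_i\pi_{t-1}(i)(Fz_{t-1}^i+w_{t-1})=x_t.
\]
With \eqref{eq:v1}, this is \eqref{eq:mean} at time $t$. Convexity of $\cO$ yields $z_t\in\cO$.

\textit{Algorithm 2.} Since $a_t\in[\epsilon,1]$, we have $\alpha_t\in[\epsilon,1]$. We claim that $z_t=\alpha_t\hat z_t+(1-\alpha_t)\check z_t$ for some $\check z_t=(\check x_t,\check v_t)\in\cO$. This holds at $t=0$. Suppose it holds at $t-1$, and let $\xi:=F\hat z_{t-1}+w_{t-1}$ and $\chi:=F\check z_{t-1}+w_{t-1}$. Then $x_t=\alpha_{t-1}\xi+(1-\alpha_{t-1})\chi$. We split
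\[
\xi=a_t\hat x_t+(1-a_t)\xi^+,\qquad \chi=\epsilon\hat x_t+(1-\epsilon)\chi^\circ,
\]
where the second equation defines $\chi^\circ$. We have $\norm{\xi^+-\xi}\leq\delta/2$ and $\norm{\chi^\circ-\chi}\leq\epsilon\Delta/(1-\epsilon)=\delta/2$. By Assumption~\ref{as:hold}, all three pairs in the convex combination
\begin{multline*}
\alpha_t\hat z_t+\alpha_{t-1}(1-a_t)(\xi^+,\hat v_{t-1})\\
+(1-\alpha_{t-1})(1-\epsilon)(\chi^\circ,\check v_{t-1})
\end{multline*}
are admissible. Its first component is $x_t$ by \eqref{eq:alpha}. Inserting $(1-\alpha_{t-1})\check v_{t-1}=v_{t-1}-\alpha_{t-1}\hat v_{t-1}$, its second component is
\[
\alpha_t\hat v_t+(1-\epsilon)v_{t-1}-\alpha_{t-1}(a_t-\epsilon)\hat v_{t-1},
\]
which equals $v_t$ by \eqref{eq:alpha} and \eqref{eq:v2}. The claim and safety follow from convexity of $\cO$.

\textit{Transparency.} If $\bar z_0,\dots,\bar z_t\in\cO$, then $\hat z_k=\bar z_k$ and $F\hat z_{k-1}+w_{k-1}=\hat x_k$ for $1\leq k\leq t$. Since $a(\hat x_k,\hat x_k)=1$, induction gives $\pi_k=\one$ and $\alpha_k=1$, respectively, and $v_k=r_k$. \hfill $\square$
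\end{pf}

Our main result bounds the distance between two governed trajectories by the distance between the ungoverned ones.

\begin{thm} \label{thm:main}
Let Assumptions~\ref{as:K} and~\ref{as:O} hold. Algorithm~1 is safe, transparent, and incrementally stable. For any two scenarios and all $t$,
\begin{equation}
\norm{z_t-z_t'}\leq\Gamma\sum_{k=0}^t(1-\epsilon)^{t-k}\norm{\bar z_k-\bar z_k'}, \label{eq:main}
\end{equation}
where $\Gamma:=5(n+1)(1+\norm F)\Delta/\delta$ and $\epsilon=\delta/(\delta+2\Delta)$. Under Assumptions~\ref{as:K} and~\ref{as:hold}, Algorithm~2 is also safe, transparent, and incrementally stable.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:safe}, only the incremental bounds remain to be shown. Let $\bar d_t:=\norm{\bar z_t-\bar z_t'}$, so that $\norm{\hat z_t-\hat z_t'}\leq\bar d_t$. By \eqref{eq:ungov}, $\norm{w_{t-1}-w_{t-1}'}\leq\bar d_t+\norm F\bar d_{t-1}$. Hence, the successors $\xi_i:=Fz_{t-1}^i+w_{t-1}$ satisfy
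\begin{equation}
\norm{\xi_i-\xi_i'}+\norm{\hat x_t-\hat x_t'}\leq\nu_t:=2\bar d_t+2\norm F\bar d_{t-1} \label{eq:nu}
\end{equation}
for every index $i$.

\textit{Algorithm 1.} Let $P^i:=P(\xi_i,\hat x_t)$ and $P'^i:=P(\xi_i',\hat x_t')$. The entries of $\pi_{t-1}-\pi_{t-1}'$ sum to zero, and therefore
\begin{align*}
\pi_t-\pi_t'={}&\textstyle\sum_i\big(\pi_{t-1}(i)-\pi_{t-1}'(i)\big)(P^i-\epsilon\one)\\
&+\textstyle\sum_i\pi_{t-1}'(i)(P^i-P'^i).
\end{align*}
Lemma~\ref{lem:kernel}(i) gives $\norm{P^i-\epsilon\one}_1=1-\epsilon$. With Lemma~\ref{lem:kernel}(iii) and \eqref{eq:nu}, we obtain
\begin{equation}
\norm{\pi_t-\pi_t'}_1\leq(1-\epsilon)\norm{\pi_{t-1}-\pi_{t-1}'}_1+\tfrac{4(n+1)}{\delta}\nu_t. \label{eq:doeblin}
\end{equation}
Next, \eqref{eq:mean} yields
\[
z_t-z_t'=\textstyle\sum_i\big(\pi_t(i)-\pi_t'(i)\big)z_t^i+\pi_t'(\star)(\hat z_t-\hat z_t').
\]
The positive and negative parts of $\pi_t-\pi_t'$ each have mass $\frac12\norm{\pi_t-\pi_t'}_1$. Thus,
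\begin{equation}
\norm{z_t-z_t'}\leq\tfrac\Delta2\norm{\pi_t-\pi_t'}_1+\bar d_t. \label{eq:out}
\end{equation}
Since $\cX$ contains a ball of radius $\delta$, we have $\Delta\geq2\delta$ and $(1-\epsilon)^{-1}\leq5/4$. Iterating \eqref{eq:doeblin} from $\pi_0=\pi_0'$ and inserting the result into \eqref{eq:out} gives \eqref{eq:main} with the constant
\[
1+\tfrac{4(n+1)\Delta}{\delta}\big(1+\tfrac54\norm F\big)\leq\Gamma.
\]
By Assumption~\ref{as:K}, $\bar d_t$ obeys a bound of the form \eqref{eq:inc}. A convolution of two exponentially decaying sequences decays exponentially, so \eqref{eq:main} implies \eqref{eq:inc}.

\textit{Algorithm 2.} Using $a_t,\alpha_t\in[\epsilon,1]$, \eqref{eq:alip}, and \eqref{eq:nu}, we get
\begin{align}
|\alpha_t-\alpha_t'|&\leq(1-\epsilon)|\alpha_{t-1}-\alpha_{t-1}'|+\tfrac2\delta\nu_t, \label{eq:dalpha}\\
\norm{v_t-v_t'}&\leq(1-\epsilon)\norm{v_{t-1}-v_{t-1}'}+\Delta|\alpha_t-\alpha_t'|\nonumber\\
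&\quad+\bar d_t+\bar d_{t-1}, \label{eq:dv}
\end{align}
with $\alpha_0=\alpha_0'$ and $\norm{v_0-v_0'}\leq\bar d_0$. Together with \eqref{eq:ungov} and \eqref{eq:sys}, these inequalities form a cascade of exponentially stable linear recursions driven by $d_k$. This proves \eqref{eq:inc}. \hfill $\square$
\end{pf}

The commands in \eqref{eq:main} may be generated by any controller that acts on $\bar x_t$. If this unconstrained loop is incrementally stable, then so is the governed one. Conversely, every safe and incrementally stable controller arises in this way, because the governor leaves it unchanged.

In \eqref{eq:main}, both the gain $\Gamma$ and the time constant $1/\epsilon$ are of order $1/\delta$. Neither order can be improved in general.

\begin{prop} \label{prop:lower}
Let $n=m=2$, $A=K=0$, $B=I$, and $\cW=\{0\}$. For each $\delta\in(0,\frac12]$, there are a set $\cO$ with $\Delta\leq4$ that satisfies Assumption~\ref{as:O} with margin $\delta$, and two scenarios that differ only in $r_0$, such that every safe and transparent governor has
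\[
\norm{z_t-z_t'}\geq\frac{(1-\delta)^{t-1}}{4\delta}\norm{r_0-r_0'}>0\quad\text{for all }t\geq1.
\]
\end{prop}
\begin{pf}
With superscripts denoting components, define $\cO$ by
\begin{gather*}
|x^1|\leq2\delta,\quad|x^2|\leq1,\quad|v^1|\leq\delta,\quad|v^2|\leq1-\delta,\\
v^2\geq x^1/(4\delta),\quad v^2\geq(1-\delta)x^2.
\end{gather*}
The choice $v=(0,1-\delta)$ shows that $\cX=[-2\delta,2\delta]\times[-1,1]$. Since $Fz=v$, the margin is $\delta$. Let $x_0=x_0'=0$ and $r_0'=(\delta,0)$, and let all other commands be zero. Transparency gives $z_t\equiv0$ and $x_1'=(\delta,0)$. Safety then forces the second component of $v_t'$ to be at least $(1-\delta)^{t-1}/4$ for all $t\geq1$. \hfill $\square$
\end{pf}

We now return to OCO-based control. Let $\cS$ be compact and convex with $(S_Kr,r)\in\cO$ for all $r\in\cS$. Let the costs $L_t(x,v)$ be Lipschitz on $\cO$, uniformly in $t$, and let $L_t^s(r):=L_t(S_Kr,r)$ be $\alpha_v$-strongly convex and $l_v$-smooth on $\R^m$. Denote the minimizer of $L_t^s$ over $\cS$ by $\eta_t$. For $0<\gamma\leq2/(\alpha_v+l_v)$, online gradient descent is
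\begin{equation}
r_t=\Pi_{\cS}\big(r_{t-1}-\gamma\nabla L_{t-1}^s(r_{t-1})\big). \label{eq:ogd}
\end{equation}
The map $r_{t-1}\mapsto r_t$ has the fixed point $\eta_{t-1}$ and is a contraction with a factor $\kappa<1$ independent of $t$, compare \cite[Theorem 2.1.12]{Nesterov18}.

\begin{cor} \label{cor:oco}
Consider either algorithm under its assumptions in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] With \eqref{eq:ogd}, there is $c_R$ independent of $T$ such that
\begin{multline*}
\sum_{t=0}^T\big(L_t(z_t)-L_t^s(\eta_t)\big)\\
\leq c_R\Big(e_0+\sum_{t=1}^T\big(\norm{\eta_t-\eta_{t-1}}+\norm{w_{t-1}}\big)\Big),
\end{multline*}
where $e_0:=\norm{x_0-S_K\eta_0}+\norm{r_0-\eta_0}$.
\item[(ii)] With \eqref{eq:ogd} and $N$-periodic $L_t$ and $w_t$, the closed loop converges exponentially to an $N$-periodic trajectory that does not depend on $(x_0,r_0)$.
\item[(iii)] Let $(w_t)_{t\in\mathbb Z}$ be a strictly stationary process in $\cW$, and let $z_t^*=\psi(w_{t-1},w_{t-2},\dots)\in\cO$ solve \eqref{eq:sys}, where $\psi$ is measurable. For every $\beta>0$, there are $N$ and a Lipschitz map $Q$ such that the commands $r_t=r_0$ for $t<N$ and $r_t=Q(w_{t-1},\dots,w_{t-N})$ for $t\geq N$ yield $\limsup_{t\to\infty}\mathbb E\norm{z_t-z_t^*}\leq\beta$.
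\end{enumerate}
\end{cor}
\begin{pf}
(i) Let $\ell_k:=\norm{\eta_k-\eta_{k-1}}$. Fix $t$ and consider the scenario $x_0'=S_K\eta_t$, $r_k'\equiv\eta_t$, $w_k'\equiv0$. By transparency, $z_t'=(S_K\eta_t,\eta_t)$. In \eqref{eq:inc}, we use $\norm{\eta_t-\eta_k}\leq\sum_{j=k+1}^t\ell_j$ and $\sum_{k<j}\mu^{t-k}\leq\mu^{t-j}/(1-\mu)$. This gives, with $c'$ independent of $t$,
\begin{multline*}
\norm{z_t-(S_K\eta_t,\eta_t)}\leq c'\mu^te_0\\
+c'\sum_{k=1}^t\mu^{t-k}\big(\norm{r_k-\eta_k}+\ell_k+\norm{w_{k-1}}\big).
\end{multline*}
Moreover, $\norm{r_k-\eta_k}\leq\kappa\norm{r_{k-1}-\eta_{k-1}}+\ell_k$. Summing both inequalities and using Lipschitz continuity of $L_t$ proves (i).

(ii) Since \eqref{eq:ogd} is a contraction and $A_K$ is Schur stable, $\norm{\bar z_{t+N}-\bar z_t}$ decays exponentially. The algorithms are time-invariant, and \eqref{eq:doeblin}--\eqref{eq:dv} do not use the initialization. These inequalities therefore apply to a trajectory and its shift by $N$ steps. Hence, $\norm{z_{t+N}-z_t}$ decays exponentially, and the periodic limit exists. For two different initial conditions, $\norm{r_t-r_t'}\leq\kappa^t\norm{r_0-r_0'}$, so the limits agree by \eqref{eq:inc}.

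(iii) Lipschitz functions of finitely many past disturbances are dense in $L^1$. Choose $Q$ such that $\mathbb E\norm{r_t-v_t^*}\leq\beta(1-\mu)/c$ for $t=N$, and hence for all $t\geq N$ by stationarity. By transparency, the scenario with initial state $x_0^*$, commands $v_t^*$, and disturbances $w_t$ produces $z_t^*$. Taking expectations in \eqref{eq:inc} completes the proof. \hfill $\square$
\end{pf}

Part (i) has the form of the bounds in \cite{Nonhoff23,Nonhoff26}. Part (ii) fails for the scheme of \cite{Nonhoff23}, see Section~\ref{sec:example}. By part (iii), the stationary cost of any admissible disturbance feedback, even a discontinuous one, can be approached by safe and incrementally stable controllers whenever the cost is Lipschitz.

It remains to show that transparency cannot be replaced by minimal invasiveness. The obstruction is a constrained signal whose zero dynamics are not asymptotically stable.

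\begin{assum} \label{as:zero}
There are $H\in\R^{m\times n}$ and a compact convex set $\cU$ with $Hx+v\in\cU$ for all $(x,v)\in\cO$. The matrix $A_H:=A_K-BH$ has an eigenvalue $\zeta$ with $|\zeta|\geq1$.
\end{assum}

With $s_t:=Hx_t+v_t$ and $w_t=0$, we have $x_{t+1}=A_Hx_t+Bs_t$. For input constraints, $H=K$, $s_t=u_t$, and $A_H=A$. Let
\[
\cD:=\{x:(x,s-Hx)\in\cO\text{ for all }s\in\cU\}
\]
be the set of states at which the whole range $\cU$ is admissible. Choose a unit vector $q\in\mathbb C^n$ with $q^\top A_H=\zeta q^\top$ and $\mathrm{Re}\,q\neq0$, real if $\zeta$ is real. Then $p_t:=\mathrm{Re}(\zeta^{-t}q)$ satisfies
\begin{equation}
p_{t+1}^\top A_H=p_t^\top,\qquad\norm{p_t}\leq|\zeta|^{-t}. \label{eq:costate}
\end{equation}
We call $s\in\cU$ \emph{extremal at time $t$} if it maximizes or minimizes $p_{t+1}^\top Bs$ over $\cU$. For $m=1$, both endpoints of $\cU$ are extremal at all times.

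\begin{thm} \label{thm:neg}
Let Assumption~\ref{as:zero} hold, and consider any safe and minimally invasive governor.
\begin{enumerate}
\item[(i)] Suppose that $x_{t+1}^*=A_Hx_t^*+Bs_t^*$ has a solution with $x_t^*\in\inte\cD$ and $s_t^*$ extremal at time $t$, for all $t\geq0$. Then the governor is not incrementally stable.
\item[(ii)] Let $m=1$ and $|\zeta|>1$. Suppose that there are $\cD_0\subseteq\cD$ and $\varrho>0$ such that, for each $x\in\cD_0$, some endpoint $s$ of $\cU$ satisfies $A_Hx+Bs+\varrho\cB\subseteq\cD_0$. Set $\varrho_0:=\varrho/(1+\norm{A_H})$. For any $x_0,x_0'\in\cD_0$ with $\theta:=p_0^\top(x_0-x_0')>0$, there are undisturbed scenarios with $r_0-r_0'=-H(x_0-x_0')$ and $r_t=r_t'$ for all $t\geq1$, in which $\norm{x_t-x_t'}>\varrho_0$ occurs no later than the first time $t$ with $|\zeta|^t\theta>\varrho_0$.
\end{enumerate}
\end{thm}
\begin{pf}
We run two copies of the closed loop with $w_t\equiv0$ and choose the commands inductively. This is possible because the governor is causal and deterministic. Let $\tilde x_t:=x_t-x_t'$. Suppose that $x_t,x_t'\in\cD$, and let $s$ be extremal at time $t$. We \emph{play} $s$ as follows. At $t=0$, we set $r_0=s-Hx_0$ and $r_0'=s-Hx_0'$, which gives $s_0=s_0'=s$. For $t\geq1$, there are two cases.

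\textit{Case 1: $s$ is a maximizer.} We set $r_t=r_t'=s-Hx_t$. This command is admissible for the first copy, so $s_t=s$. Safety of the second copy gives $s_t'\in\cU$.

\textit{Case 2: $s$ is a minimizer.} We set $r_t=r_t'=s-Hx_t'$. Then $s_t'=s$ and $s_t\in\cU$.

In all cases, at least one copy applies $s$, and $p_{t+1}^\top B(s_t-s_t')\geq0$. By \eqref{eq:costate}, $p_{t+1}^\top\tilde x_{t+1}\geq p_t^\top\tilde x_t$. If we have played at times $0,\dots,t-1$, it follows that
\begin{equation}
\norm{\tilde x_t}\geq|\zeta|^t\,p_0^\top\tilde x_0. \label{eq:growth}
\end{equation}

(i) Suppose that \eqref{eq:inc} holds. Let $c_1:=c(1+\norm H)$, and choose $N$ with $c_1\mu^N<\norm{p_0}^2$. For $\beta>0$, set $x_0=x_0^*$ and $x_0'=x_0^*-\beta p_0$, and play $s_t^*$ as long as both copies are in $\cD$. By \eqref{eq:inc}, $\norm{\tilde x_t}\leq c_1\mu^t\beta$. Let $b_t$ be the larger of $\norm{x_t-x_t^*}$ and $\norm{x_t'-x_t^*}$. One copy applies $s_t^*$, and the other ends within $c_1\beta$ of it. Hence,
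\[
b_0\leq\beta,\qquad b_{t+1}\leq\norm{A_H}b_t+c_1\beta.
\]
For small $\beta$, both copies therefore remain in $\cD$ up to time $N$. Now \eqref{eq:growth} gives $\norm{\tilde x_N}\geq\beta\norm{p_0}^2>c_1\mu^N\beta$, a contradiction.

(ii) While $x_t,x_t'\in\cD_0$ and $\norm{\tilde x_t}\leq\varrho_0$, play the endpoint $s$ that belongs to $x_t$. The copy that applies $s$ ends within $\norm{A_H}\varrho_0$ of $A_Hx_t+Bs$. If $\norm{\tilde x_{t+1}}\leq\varrho_0$, both copies end within $\varrho$ of this point and thus in $\cD_0$. We can therefore play until $\norm{\tilde x_t}>\varrho_0$, and \eqref{eq:growth} bounds the time this takes. \hfill $\square$
\end{pf}

In (ii), $\varrho_0$ does not depend on the initial distance, so the closed loop has sensitive dependence on its initial state. The hypotheses of the theorem hold for a large class of sampled plants.

\begin{cor} \label{cor:sampled}
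Let $(A,B)$ be the zero-order hold discretization with period $\tau$ of a stabilizable pair $(A_c,B_c)$. Let $A_c$ have an eigenvalue $\lambda_c$ with $\mathrm{Re}\,\lambda_c\geq0$, and suppose that $m=1$, or $\lambda_c$ is real, or $A_c$ has no eigenvalue on the imaginary axis. Let $\cU=-\cU$ be compact and convex with $0\in\inte\cU$, and fix $R>0$. For all sufficiently small $\tau$, the following holds for every $K$ and every $\cO$ such that $Kx+v\in\cU$ on $\cO$, and all pairs with $\norm x\leq R$ and $Kx+v\in\cU$ belong to $\cO$.
\begin{enumerate}
\item[(i)] No safe and minimally invasive governor is incrementally stable.
\item[(ii)] If $m=1$ and $\mathrm{Re}\,\lambda_c>0$, the hypothesis of Theorem~\ref{thm:neg}(ii) holds with a neighborhood $\cD_0$ of the origin.
\end{enumerate}
\end{cor}
\begin{pf}
Assumption~\ref{as:zero} holds with $H=K$ and $\zeta=e^{\lambda_c\tau}$, and $R\cB\subseteq\cD$. Moreover, $A-I$ and $B$ are $O(\tau)$.

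(i) It suffices to find a solution of size $O(\tau)$ with extremal inputs. If $m=1$ or $\lambda_c$ is real, there is $s$ such that $s$ and $-s$ are extremal at all times. We then take $s_t^*=(-1)^ts$ and $x_t^*=(-1)^{t+1}(I+A)^{-1}Bs$.

In the remaining case, we use the theorem of \cite{Barany81}: any sequence in the unit ball of a norm on $\R^m$ can be given signs such that all partial sums have norm at most $2m$. Applied to a sequence of maximizers, it yields extremal inputs $s_t^*$ with $\sigma_t:=\sum_{k<t}s_k^*\in2m\,\cU$. For $\chi_t:=x_t^*-B\sigma_t$, the dynamics become
\[
\chi_{t+1}=A\chi_t+(A-I)B\sigma_t.
\]
The forcing is $O(\tau^2)$. Summing the stable modes forward and the unstable modes backward in time gives a solution with $\sup_t\norm{\chi_t}=O(\tau)$. Hence, $\sup_t\norm{x_t^*}=O(\tau)$.

(ii) Write $\cU=[-\bar u,\bar u]$. Let $M\succ0$ solve $A_c^\top M+MA_c-2MB_cB_c^\top M=-I$, and let $V(x):=x^\top Mx$. Choose $\ell>0$ such that $\norm x\leq R$ and $|B_c^\top Mx|\leq\bar u$ on $\cD_0:=\{V\leq\ell\}$. For $x\in\cD_0$, take $s=\pm\bar u$ with $sB_c^\top Mx\leq0$. Then
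\begin{multline*}
2x^\top M(A_cx+B_cs)\\
=-\norm x^2+2|B_c^\top Mx|\big(|B_c^\top Mx|-\bar u\big)\leq-\norm x^2.
\end{multline*}
Thus, $V(Ax+Bs)\leq(1-\tau/\norm M)\ell+O(\tau^2)$ uniformly on $\cD_0$. For small $\tau$, this bound is below $\ell$, so a suitable $\varrho>0$ exists. \hfill $\square$
\end{pf}

The eigenvalue condition cannot be dropped. If $A$ is Schur stable and only the input is constrained, then $K=0$ and $v_t=\Pi_{\cU}(r_t)$ give a minimally invasive and incrementally stable governor. Wherever Theorem~\ref{thm:neg} applies, it also shows that a safe, transparent, and incrementally stable governor needs memory.

\section{Analytical examples} \label{sec:example}

Our first example shows that the scheme of \cite{Nonhoff23} can be chaotic. Let $\cW=\{0\}$, $K=0$, and
\[
x_{t+1}^1=u_t,\qquad x_{t+1}^2=u_t-x_t^1,
\]
so that the state stores the last input and its increment. With $s:=u-x^1$, the constraints are
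\[
(3s+x^2,\ s-4x^2,\ u)\in[-40,13]\times[-40,26]\times[-10,10].
\]
Take $\lambda=0.95$ and $\cS=[-9,9]$ in \eqref{eq:MAS}. Since $A^2=0$, the only further condition is $(s/\lambda,-4s/\lambda,u)\in\cY$, which holds whenever $|s|\leq6$ and $u\in\cS$. The costs are $L_t=\frac12(u-\eta_t)^2$, with $\eta_t=8$ for even $t$ and $\eta_t=0$ for odd $t$. For $\gamma=1$, \eqref{eq:ogd} gives $r_t=\eta_{t-1}$. The scalar RG moves from $v_{t-1}$ towards $r_t$ as far as is admissible.

Start at $x_0=(b,b)$ with $b\in[2,6]$. The command $r_0=0$ is admissible and leads to $x_1=(0,-b)$. At this state, the admissible inputs in $[0,8]$ form the interval $[0,f(b)]$, where
\[
f(b):=\min\{(13+b)/3,\ 26-4b\}\in[2,6].
\]
Hence, $x_2=(f(b),f(b))$, and by induction $x_{2k}=(f^k(b),f^k(b))$. The map $f$ has the orbit $2\mapsto5\mapsto6\mapsto2$, and therefore periodic orbits of every period \citep{Li75}. Moreover, it maps $[2,5]$ onto $[5,6]$ with slope $1/3$, and $[5,6]$ onto $[2,6]$ with slope $-4$. It follows that
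\[
|\partial x_{4k}^1/\partial b|\geq(4/3)^k\quad\text{for all }k
\]
for all but countably many $b$. This happens although the step length of the scalar RG never falls below $1/4$. Since $(A,C)$ is observable, the same set $\cO$ satisfies Assumption~\ref{as:hold}. By Corollary~\ref{cor:oco}(ii), Algorithm~2 makes all these trajectories converge to a single $2$-periodic orbit.

In the second example, Theorems~\ref{thm:main} and~\ref{thm:neg} apply to the same set. Let $x_{t+1}=1.2x_t+u_t$, $|u_t|\leq1$, $K=-1.2$, and $\cS=[-4,4]$. Then \eqref{eq:MAS} becomes
\[
\cO=\{(x,v):|v-1.2x|\leq1,\ |v|\leq4\}.
\]
The hypothesis of Theorem~\ref{thm:neg}(ii) holds with $H=K$, $\cD_0=[-2,2]$, and $\varrho=0.6$. Under every safe and minimally invasive governor, any two distinct initial states in $[-2,2]$ can thus be driven more than $3/11$ apart by commands that agree for all $t\geq1$. On the other hand, Assumption~\ref{as:hold} holds with $\delta=1/6$. Under Algorithm~2, any two such trajectories approach each other exponentially.

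\section{Conclusion} \label{sec:conclusion}

We have shown that convex constraints can be enforced on a stabilized linear system while preserving both its admissible trajectories and its incremental stability, provided that the admissible set is compact and invariant with a margin. The usual requirement of passing every currently admissible command can make this impossible for unstable plants, whichever governor is used. The price of our schemes is that, after an intervention, they return to an admissible ungoverned trajectory exponentially and in general not in finite time. It remains open whether the exponential size of Algorithm~1 can be avoided for general sets, and which nonlinear plants admit a similar result.

\end{document}
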